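\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Emb}{\mathsf{Emb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}

\title{Overlapping Tasks Make Optimal Assistance Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an assistance game, an informed human and an uninformed assistant maximize a common reward. When tasks are handled one at a time, efficient algorithms cannot guarantee more than a $1-1/e$ fraction of the optimum, even for one-step tasks. We show that this barrier disappears when tasks overlap in time. For every finite-horizon assistance game, with arbitrary stochastic dynamics and hidden state, the best long-run reward per task over all schedules and strategies equals the value of a convex program, which we call the \emph{assistance capacity}. Decentralized agents can come within $\eps$ of it in time polynomial in $1/\eps$ and the size of the game tree. This gives polynomial-time learning with sublinear regret and no approximation factor, and a quasi-polynomial approximation scheme for tabular games of any horizon. We also determine how much overlap one-step games with adversarial preferences need. If the human knows the next $d$ preferences, the best efficient approximation factor lies between $1-1/(d+e)$ and, unless $\mathsf{RP}=\mathsf{NP}$, $1-1/(d+3\sqrt d+3)$. In communication games, $d=1$ already gives every factor below $1$.
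\end{abstract}

\section{Introduction}

Consider a human who works with an assistant on a stream of tasks. The human knows what each task is for, and the assistant must infer this from the human's actions, which also affect the outcome. Assistance games, or cooperative inverse reinforcement learning~\cite{cirl}, model this situation. Their basic algorithmic question is whether the two agents can play optimally with a reasonable amount of computation.

Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab~\cite{source} gave the first provably efficient learners, for tasks that last one step. Their algorithms earn a $1-1/e$ fraction of the reward of the best policy pair, and they prove that a larger fraction is intractable. They leave longer interactions open. Their results suggest that efficient assistance must give up a constant share of its value.

That lower bound uses the fact that each task ends before the next is revealed. A human will often have several tasks open, or at least know which come next. A choice among equally good actions in one task can then tell the assistant what to do in another. This enlarges the set of strategies, and it might be expected to make optimization harder.

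We prove that \textbf{when tasks may overlap, optimal assistance is a convex problem that efficient decentralized agents can solve to any accuracy.} The result covers multi-step games with stochastic dynamics, changing preferences and a partially informed assistant. It consists of a convex program that bounds the reward of every strategy under every schedule, and a polynomial-time protocol that meets the bound (Theorem~\ref{thm:main}). The benchmark may therefore use overlap as freely as our agents do. It is at least the single-task optimum, so the agents match a policy that is NP-hard to find.

We then return to the adversarial model of~\cite{source} and measure overlap by the number $d$ of future preferences that the human knows. The share of reward that efficient agents must give up is $(1+o(1))/d$ (Theorem~\ref{thm:lookahead}). If the human's actions are pure messages, one round of lookahead makes this share arbitrarily small (Theorem~\ref{thm:talk}).

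\section{Related Work}

Exact methods for assistance games reduce them to POMDPs~\cite{cirl,malik}. Lazarski and Fisac~\cite{lazarski} solve a class in which the assistant's uncertainty can be resolved in one step, and Bedaywi et al.~\cite{coarsening} compute collaborative protocols that use explicit messages. Our starting point is~\cite{source}. Section~\ref{sec:lookahead} uses their concave relaxation, their principle that the human's learner should rarely switch, and their random marker for announcing a switch. Rarely switching learners play the same role in zero-delay source coding~\cite{gyorgy}.

The closest precedent for our main theorem is in information theory. Gossner, Hern\'andez and Neyman~\cite{ghn} and Cuff and Zhao~\cite{cuff} characterize coordination through actions when one agent knows an exogenous i.i.d.\ sequence in advance. For one-step games our constraint becomes $I(\theta;a,b)\le H(a)$, which is Theorem~4.1 of~\cite{cuff}. Those proofs use codebooks of exponential size. Here the actions control the dynamics, future states are unknown to both agents, and the strategies are efficient. Other work sends an external message through the actions of a single MDP controller~\cite{sokota,wu,chen}. In particular, Wu, Chen and G\"und\"uz~\cite{wu} give a convex program for the resulting trade-off between rate and reward.

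Our coding tools are established ones. Letting each block describe the next is block-Markov coding, as in~\cite{ghn,cuff}, and our stack comes from bits-back coding~\cite{townsend}. We embed messages by randomized polar encoding~\cite{korada,honda}, whose polynomial convergence follows the approach of~\cite{guruswami}. The lookahead algorithms use trellis codes~\cite{viterbi}, analyzed by a Jensen argument in the style of~\cite{yassaee}. The lower bound iterates a version of Feige's coverage gadget~\cite{feige}. Recursive use of such gadgets appears in~\cite{halperin}.

\section{Model and Preliminaries}

The human and the assistant have action sets $\mathcal A_H$ and $\mathcal A_A$, of sizes $M_H\ge2$ and $M_A$. We write $a$ for a human action and $b$ for an assistant action. The human \emph{spells out} a bit by playing one of two fixed actions. Logarithms and entropies are in base two.

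\subsection{Sequential Games and Overlapping Sessions}

A \emph{sequential assistance game} $G$ has $L$ steps. In step $\ell$:
\begin{enumerate}
\item Chance draws a state $s_\ell$ from a finite distribution $c(\cdot\mid\text{history})$. The human sees $s_\ell$, and the assistant sees only an observation $o(s_\ell)$.
\item The human plays $a_\ell$, and then the assistant plays $b_\ell$. Both actions are public.
\end{enumerate}
A final state $s_{L+1}$ is drawn and observed in the same way. The complete history $\tau$ earns a reward $r(\tau)\in[0,1]$. States may contain hidden preferences, and observations may contain rewards.

Let $h_\ell$ be the history up to and including $s_\ell$. The assistant's \emph{view} $v(h)$ of a history $h$ replaces each state by its observation. We write $|G|$ for the description length of the explicit game tree, so $|G|\ge(M_HM_A)^L$.

A \emph{session} is one play of $G$. A \emph{schedule} for $T$ sessions is a fixed interleaving of their moves that respects the order within each session. Each chance move depends only on the history of its own session. A \emph{strategy} may use everything its agent has seen in all sessions, as well as shared randomness.

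A \emph{joint plan} $x$ specifies distributions $x(a,b\mid h_\ell)$, as if the human controlled both agents. A \emph{response plan} $y$ specifies distributions $y(b\mid v(h_\ell),a)$. Put
\[
x(\tau)=\prod_{\ell}x(a_\ell,b_\ell\mid h_\ell),\qquad
y(\tau)=\prod_\ell y(b_\ell\mid v(h_\ell),a_\ell),
\]
and let $c(\tau)$ be the product of the chance probabilities along $\tau$. We identify plans with the vectors $(x(\tau))_\tau$ and $(y(\tau))_\tau$. By perfect recall, these vectors range over polytopes with linear descriptions of size $\poly(|G|)$. This is the sequence form~\cite{koller}.

\begin{definition}[Assistance capacity]\label{def:capacity}
The \emph{value} and the \emph{information deficit} of plans $x,y$ are
\[
\val(x)=\sum_\tau c(\tau)x(\tau)r(\tau),\qquad
D(x,y)=\sum_\tau c(\tau)x(\tau)\log\frac{x(\tau)}{y(\tau)},
\]
where terms with $c(\tau)x(\tau)=0$ vanish. The \emph{assistance capacity} is
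\[
C(G)=\max\{\val(x): D(x,y)\le 0\}.
\]
\end{definition}

The deficit can be negative, because $c(\tau)y(\tau)$ is not normalized over the human's actions. It is jointly convex by the log-sum inequality, so $C(G)$ is the value of a convex program.

\subsection{Online Games with Lookahead}

In the online game of~\cite{source}, an oblivious adversary fixes preferences $\theta^{(1)},\dots,\theta^{(T)}$ from a set $\Theta$ of size $N$. In round $t$ the human plays $a_t$, the assistant sees it and plays $b_t$, and both observe $r(a_t,b_t;\theta^{(t)})\in[0,1]$. The human knows $r$. The $\alpha$-assistance regret is
\[
R_T^\alpha=\alpha\max_{\pi:\mathcal A_H\to\mathcal A_A}\sum_{t=1}^T\max_a r(a,\pi(a);\theta^{(t)})-\sum_{t=1}^T r(a_t,b_t;\theta^{(t)}).
\]
With \emph{lookahead} $d$, the human knows $\theta^{(1)},\dots,\theta^{(t+d)}$ in round $t$. The assistant gets no further information and must still respond at once.

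A factor $\alpha\le1$ is \emph{efficiently attainable} if algorithms running in time $\poly(N,M_H,M_A,T)$ guarantee $\E R_T^\alpha\le\poly(N,M_H,M_A)\,T^{1-\mu}$ for some $\mu>0$. Let $\alpha_d$ be the supremum of these factors under lookahead $d$. By~\cite{source}, $\alpha_0=1-1/e$ unless $\mathsf{RP}=\mathsf{NP}$. That bound holds even for \emph{communication games}, in which $r$ does not depend on the human's action.

\section{Main Results and Techniques}

Our main theorem identifies the optimal reward per session and attains it efficiently.

\begin{theorem}\label{thm:main}
Let $G$ be a sequential assistance game.
\begin{enumerate}
\item[(a)] For every $T$, every schedule and all strategies, the expected total reward of $T$ sessions is at most $T\,C(G)$.
\item[(b)] For every $\eps\in(0,1/2)$ there is a schedule for $w=\poly(L,\log(M_HM_A),1/\eps)$ sessions, depending only on $L,M_H,M_A,\eps$, with the following property. A randomized algorithm computes strategies for it whose expected total reward is at least $w\,(C(G)-\eps)$. The algorithm and the strategies run in time $\poly(|G|,1/\eps)$.
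\end{enumerate}
\end{theorem}

Part (a) with $T=1$ shows that $C(G)$ is at least the value of the optimal history-dependent policy pair for one session. The overlap $w$ does not depend on the number of states or preferences. The theorem extends to unknown dynamics and to compactly described games.

\begin{corollary}\label{cor:learning}
Suppose that neither agent knows the chance probabilities of $G$. There are a schedule and decentralized $\poly(|G|,T)$-time algorithms, without shared randomness, whose expected reward over $T$ sessions is at least $T\,C(G)-\poly(|G|)\,T^{1-\mu}$. Here $\mu>0$ is an absolute constant.
\end{corollary}

A \emph{tabular} game has a fixed hidden preference $\theta\in\Theta$ drawn from a prior, a public Markov state, and a reward that averages per-step rewards in $[0,1]$ depending on $\theta$, the state and the actions.

\begin{corollary}\label{cor:tabular}
For a tabular game of description length $n$, with the horizon in unary, expected reward $C(G)-\eps$ per session is attainable in time $(n/\eps)^{O(\log(2N)/\eps)}$.
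\end{corollary}

The next two theorems concern adversarial preferences and small overlap.

\begin{theorem}\label{thm:lookahead}
In online assistance games with lookahead $d$:
\begin{enumerate}
\item[(a)] For fixed $d\ge0$, every $\alpha<1-\frac1{d+e}$ is efficiently attainable, with $\E R_T^\alpha=\tO(M_HM_A\sqrt T)$.
\item[(b)] Unless $\mathsf{RP}=\mathsf{NP}$, $\alpha_d\le1-\frac1{d+3\sqrt d+3}$.
\item[(c)] For $2\le d\le\sqrt T$, regret $\E R_T^1=O(T\log d/d)+\tO(M_HM_A\sqrt T)$ is attainable in polynomial time, with a polynomial that does not depend on $d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:talk}
In communication games with lookahead $1$, every $\alpha<1$ is efficiently attainable, with $\E R_T^\alpha=\tO(M_HM_A\sqrt T)$.
\end{theorem}

In Theorem~\ref{thm:lookahead}(a) and Theorem~\ref{thm:talk}, constants and running-time exponents depend on $d$ and $\alpha$.

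\subsection{Central Challenges and Techniques}

\paragraph{Challenge 1: Bounding all strategies (Section~\ref{sec:capacity}).}
A strategy can couple the sessions in arbitrary ways. We take the marginal plans of each session and show that their deficits sum to at most zero. Convexity then merges them into one feasible pair.

\paragraph{Challenge 2: Moving information between sessions (Section~\ref{sec:protocol}).}
Suppose that the assistant samples from $y$ using a seed chosen by the human. Describing the seed costs bits. Any randomness that $x$ leaves in the action and the seed can carry bits. The deficit is exactly the cost minus the gain.

The cost and the gain may occur at different steps, however. Take a two-step game with binary actions in which the first step is irrelevant. Chance then shows the human a fair bit, and the agents win if the human plays $0$ and the assistant names the bit. A single session has value $1/2$, because the free action comes too early. The capacity is $1$, because the first action of a new session can announce the bit of an older one. Our protocol therefore keeps equally many sessions at each step, so that costs and gains balance at all times.

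\paragraph{Challenge 3: Short windows (Section~\ref{sec:lookahead}).}
With adversarial preferences and constant lookahead, we cannot rely on averaging. We impose the pointwise constraint $x\le y$, under which a small trellis realizes every sequence of targets.

\section{Centralized Planning: The Assistance Capacity}\label{sec:capacity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By averaging over the agents' randomness, we may assume that both strategies are deterministic. Let $P$ be the law of the complete histories $\boldsymbol\tau=(\tau_1,\dots,\tau_T)$, and let $\mathbf v=(v_1,\dots,v_T)$ be their views. On the support, $P(\boldsymbol\tau)=\prod_ic(\tau_i)$.

Let $x_i(a,b\mid h)$ be the conditional probability of $(a,b)$ in session $i$, given only that this session has history $h$. Define $y_i(b\mid v,a)$ in the same way from its view. Undefined conditionals are chosen arbitrarily. Writing $P_i$ for the marginal law of session $i$, the chain rule gives $P_i(\tau_i)=c(\tau_i)x_i(\tau_i)$. Thus session $i$ earns $\val(x_i)$ in expectation. Since $y_i(\tau_i)$ depends only on $v_i$, Jensen's inequality gives
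\[
\sum_iD(x_i,y_i)
=\E\log\frac{\prod_iP_i(\tau_i)/y_i(v_i)}{P(\boldsymbol\tau)}
\le\log\sum_{\boldsymbol\tau:P(\boldsymbol\tau)>0}\ \prod_i\frac{P_i(\tau_i)}{y_i(v_i)}
\le\log\sum_{\mathbf v:P(\mathbf v)>0}\ \prod_i\frac{P_i(v_i)}{y_i(v_i)}.
\]

To bound the last sum, run an auxiliary experiment on the same schedule. Draw each observation and each human action of session $i$ from its conditional law under $P_i$, given the earlier view of that session alone. Let the assistant follow its deterministic strategy. Dividing $P_i(v_i)$ by $y_i(v_i)$ removes exactly the assistant's factors from the chain rule. Hence each $\mathbf v$ with $P(\mathbf v)>0$ has probability $\prod_iP_i(v_i)/y_i(v_i)$ in this experiment, and the sum is at most $1$.

So $\sum_iD(x_i,y_i)\le0$. By convexity, the average of the pairs $(x_i,y_i)$ is feasible in Definition~\ref{def:capacity}. Its value is the expected reward per session.
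\end{proof}

\begin{lemma}\label{lem:solve}
Plans with $\val(x)\ge C(G)-2\eps$ and $D(x,y)\le0$ can be computed in time $\poly(|G|,1/\eps)$.
\end{lemma}
\begin{proof}
The uniform plans $(x^u,y^u)$ have deficit $-L\log M_H\le-1$. Restrict the program to pairs of the form $(1-\eps)(x,y)+\eps(x^u,y^u)$. All their coordinates are at least $\eps/|G|$, so $D$ is $\poly(|G|,1/\eps)$-Lipschitz on them. The pair obtained from an optimal solution has value at least $C(G)-\eps$ and deficit at most $-\eps$. It suffices to run the ellipsoid method to accuracy $\eps$ in the objective and in the constraint $D\le-\eps$.
\end{proof}

\section{Decentralized Play: Attaining the Capacity}\label{sec:protocol}

\subsection{Seeds and Embedded Messages}

Take $x,y$ from Lemma~\ref{lem:solve} and let $q=\lceil\log(2LM_A/\eps)\rceil$. Round each number $2^{-\eps/L}y(b\mid v,a)$ up to a multiple of $2^{-q}$. The sum over $b$ is at most $2^{-\eps/L}+\eps/(2L)\le1$. Assigning the remaining mass to one action gives a response plan $\hat y$ with $D(x,\hat y)\le\eps$. Fix maps $f_{v,a}:\{0,1\}^q\to\mathcal A_A$ that send a uniform \emph{seed} to a sample from $\hat y(\cdot\mid v,a)$.

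An \emph{ideal session} draws $(a_\ell,b_\ell)$ from $x(\cdot\mid h_\ell)$ and then draws a seed $U_\ell$ uniformly from $f_{v(h_\ell),a_\ell}^{-1}(b_\ell)$. Encode $V_\ell=(a_\ell,U_\ell)$ in $k=q+\lceil\log M_H\rceil$ bits. Given $h_\ell$, the realized $V_\ell$ has probability $2^{-q}x(a_\ell,b_\ell\mid h_\ell)/\hat y(b_\ell\mid v(h_\ell),a_\ell)$. Therefore
\begin{equation}\label{eq:balance}
\sum_{\ell=1}^LH(V_\ell\mid h_\ell)=Lq-D(x,\hat y)\ge Lq-\eps.
\end{equation}
A session thus consumes $Lq$ seed bits and has almost as much conditional entropy. The next lemma turns this entropy into a message that can be read without knowing $h_\ell$. It is proved in Appendix~\ref{app:embed}.

\begin{lemma}[Embedding]\label{lem:embed}
There is an absolute constant $c_0$ with the following property. Let $(h,V)$ have an explicitly given finite distribution with $V\in\{0,1\}^k$. Let $\gamma\in(0,1/2]$, and let $m\ge(k/\gamma)^{c_0}$ be a power of two. With probability at least $1-\gamma$, a randomized algorithm constructs a map $\Ext:\{0,1\}^{km}\to\{0,1\}^n$ and a sampler $\Emb$ such that:
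\begin{enumerate}
\item $n\ge m(H(V\mid h)-\gamma)$;
\item $\Ext(\Emb(h^m,\omega))=\omega$ for all $h^m$ and all $\omega\in\{0,1\}^n$;
\item for i.i.d.\ $h^m$ and independent uniform $\omega$, the pair $(h^m,\Emb(h^m,\omega))$ is within total variation distance $\gamma$ of $m$ independent copies of $(h,V)$.
\end{enumerate}
The construction, $\Ext$ and $\Emb$ take time polynomial in $m$ and the size of the distribution.
\end{lemma}

Set $J=\lceil Lq/\eps\rceil$, $I=LJ$ and $\gamma=\eps/(IJL)$, and take the least admissible $m$. Apply the lemma to each $(h_\ell,V_\ell)$, obtaining $\Ext_\ell$, $\Emb_\ell$ and $n_\ell$. If all constructions succeed, \eqref{eq:balance} gives
\begin{equation}\label{eq:drift}
\sum_{\ell=1}^L(mq-n_\ell)\le2\eps m.
\end{equation}

\subsection{The Staggered Protocol}

A \emph{cohort} is a group of $m$ sessions that advance together. The schedule has $I+L-1$ \emph{sweeps}. Each of the first $I$ sweeps starts $J$ new cohorts, and each active cohort advances one step per sweep. Sweeps $L,\dots,I$ are \emph{full}: they have $J$ cohorts at every step. We list the cohorts of a full sweep so that their steps read $1,\dots,L,1,\dots,L,\dots$. Other sweeps use any fixed order.

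Every step of every cohort has its own uniformly random \emph{pad} of $n_\ell$ bits, built into both strategies. A sweep has three phases.

\paragraph{Planning.}
Chance moves in all active sessions. The human starts with an empty stack of bits and processes the cohorts \emph{from last to first}. For a cohort at step $\ell$ with histories $h^m$, the human:
\begin{enumerate}
\item pops a string $\omega$ of $n_\ell$ bits, filling with zeros if the stack runs out;
\item samples $V^m=(a^m,U^m)$ from $\Emb_\ell(h^m,\omega\oplus\text{pad})$;
\item pushes the $mq$ seed bits $U^m$.
\end{enumerate}

\paragraph{Priming.}
The human spells out the final stack in extra \emph{pilot} sessions, one session per bit. We count their reward as zero.

\paragraph{Play.}
The cohorts are served \emph{from first to last}. For each cohort, the assistant pops $U^m$ from its copy of the stack. In each session the human plays the planned action $a$, and the assistant immediately replies with $f_{v,a}(U)$. After the cohort, the assistant knows $V^m$. It computes $\omega=\Ext_\ell(V^m)\oplus\text{pad}$, discards the filling zeros and pushes the rest. Cohorts that have completed step $L$ then receive their final states.

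\subsection{Combining the Pieces}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The constructions fail with probability at most $L\gamma\le\eps$. Assume that they succeed. If $\Emb$ ever outputs a string that encodes no action, we count the whole run as earning zero.

\emph{Decoding.} Stack heights depend only on $mq$ and the $n_\ell$, so the assistant knows them and knows where zeros were added. Just before serving a cohort, the assistant holds the stack that the human held just after planning that cohort. This is true for the first cohort by priming. It passes to the next cohort because, by property~2, the assistant reverses the human's push and pop. So every reply uses the planned seed.

\emph{Distribution.} Replace the $IJL$ calls to $\Emb$, in the order in which they are made, by ideal sampling of $V^m$ given $h^m$. Consider a call all of whose predecessors are ideal. Its histories $h^m$ are i.i.d.\ with the ideal law. Its message is uniform and independent of everything earlier, because its pad is fresh. By the decoding claim, later play depends on this pad only through $V^m$. Property~3 shows that the replacement changes the law of play by at most $\gamma$. The total change is at most $\eps$, and once all calls are replaced, all cohort sessions are ideal. Counting construction failures, cohort sessions earn at least $C(G)-4\eps$ on average.

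\emph{Number of pilots.} Consider a full sweep, and the last cohort in planning order whose pop leaves the stack empty. The height after its push is $mq$. Each later cohort changes the height by $mq-n_\ell$. By \eqref{eq:drift}, any $L$ consecutive cohorts add at most $2\eps m$, and each of the fewer than $L$ remaining cohorts adds at most $mq$. The final height is thus at most
\[
Lmq+2\eps Jm\le3\eps Jm.
\]
In each of the other $2(L-1)$ sweeps it is at most $JLmq$. We reserve pilots according to these bounds, which fixes the schedule. Their total number is at most $3\eps IJm+2L^2Jmq\le5\eps IJm$.

There are $IJm$ cohort sessions, so the average over all sessions is at least $C(G)-9\eps$. Each of $I,J,m$ is $\poly(L,\log(M_HM_A),1/\eps)$, and the tables of $(h_\ell,V_\ell)$ have size $\poly(|G|,1/\eps)$. Rescaling $\eps$ completes the proof.
\end{proof}

Corollaries~\ref{cor:learning} and~\ref{cor:tabular} are proved in Appendix~\ref{app:cor}.

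\section{Learning with Bounded Lookahead}\label{sec:lookahead}

This section proves the positive results for adversarial preferences. Theorem~\ref{thm:lookahead}(b) is proved in Appendix~\ref{app:lower}.

\subsection{A Reduction to Steering}

Let $Y$ be the set of kernels $y(b\mid a)$, and define
\[
F_t(y)=\max\Big\{\sum_{a,b}x(a,b)\,r(a,b;\theta^{(t)}):\ 0\le x(a,b)\le y(b\mid a),\ \sum_{a,b}x(a,b)=1\Big\}.
\]
This is the relaxation of~\cite{source}, written as a linear program. It is concave, takes values in $[0,1]$, and equals $\max_ar(a,\pi(a);\theta^{(t)})$ at a deterministic policy $\pi$. We write $x_t$ for a maximizer. Let $Q$ be the least power of two with $Q\ge TM_HM_A$, and let $Y_Q$ be the kernels whose entries are multiples of $1/Q$.

\begin{definition}[Steering scheme]
An $(\alpha,\beta,\kappa)$\emph{-steering scheme} is a pair of polynomial-time strategies that take a common input $y\in Y_Q$ and a shared random seed whose law does not depend on $y$. For every $y$, every preference sequence and every $n\le\lceil\sqrt T\rceil$, their expected reward in the first $n$ rounds must be at least $\sum_{t\le n}(\alpha F_t(y)-\beta)-\kappa$.
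\end{definition}

\begin{lemma}\label{lem:wrapper}
A steering scheme with a $z$-bit seed gives polynomial-time learners, with the same lookahead and no shared randomness, such that
\[
\E R_T^\alpha\le\beta T+z+\tO\big((M_HM_A+\kappa)\sqrt T\big).
\]
If $M_H$ is bounded by a constant, $\E R_T^1=\tO(M_HM_A\sqrt T)$ is attainable in polynomial time without lookahead.
\end{lemma}

The proof is in Appendix~\ref{app:wrapper}. Our main steering tool is the following.

\begin{lemma}[Trellis]\label{lem:trellis}
Let $K$ be a power of two. Suppose that the human knows $x_1,\dots,x_n$ and may first send one symbol $k_0\in[K]$. With a shared seed of $O(n\log(KQ))$ bits, polynomial-time agents can play every sequence $(a_t,b_t)_{t\le n}$ with probability at least $e^{-(n+1)/\sqrt K}\prod_tx_t(a_t,b_t)$. In particular, round $t$ earns at least $e^{-(n+1)/\sqrt K}F_t(y)$ in expectation.
\end{lemma}
\begin{proof}
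For each $t$, independently, the seed gives a pairwise independent hash function from $[K]\times\mathcal A_H$ to $[K]\times[Q]$. In state $k_{t-1}$, the assistant hashes $(k_{t-1},a_t)$. The first coordinate is its next state $k_t$, and the second is converted into a reply $b_t$ with law $y(\cdot\mid a_t)$.

Call a path $p=(k_0,a_1,b_1,k_1,\dots,a_n,b_n,k_n)$ \emph{present} if it agrees with the hash functions. This has probability $K^{-n}\prod_ty(b_t\mid a_t)$. Give its $t$-th edge the weight $x_t(a_t,b_t)/y(b_t\mid a_t)\le1$, and give the path the product of its edge weights. Let $W$ be the total weight of the present paths. The human samples a present path in proportion to its weight, by dynamic programming, and follows it. If $W=0$, the human acts arbitrarily. By Jensen's inequality, a path $p$ of positive weight is chosen with probability at least
\begin{equation}\label{eq:path}
\frac{K^{-n}\prod_tx_t(a_t,b_t)}{\E[W\mid p\text{ present}]}.
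\end{equation}

Condition on $p$ being present. The layers remain independent, and each hash value not used by $p$ remains uniform. The expected weight of the edges from $k$ to $k'$ in layer $t$ is therefore at most $1/K$, plus at most $1$ if $(k,k')=(k_{t-1},k_t)$. Let $m_t$ be the expected weight of all present paths of length $t$, and $u_t$ that of those ending in $k_t$. Then $m_0=K$, $u_0=1$, and
\[
m_t\le m_{t-1}+u_{t-1},\qquad u_t\le u_{t-1}+m_{t-1}/K.
\]
So $m_t+\sqrt K\,u_t$ grows by a factor of at most $1+K^{-1/2}$ per layer, and $m_n\le Ke^{(n+1)/\sqrt K}$. Summing \eqref{eq:path} over the $K^{n+1}$ state sequences proves the claim.
\end{proof}

\subsection{Three Steering Schemes}

\begin{proof}[Proof of Theorem~\ref{thm:lookahead}(c)]
Let $g=\lceil4\log d\rceil$ and $K=2^g$. If $g\ge d$ the claim is trivial. Otherwise use blocks of $d$ rounds. The first $g$ rounds spell out $k_0$, and the others follow Lemma~\ref{lem:trellis}. Relative to $\sum_tF_t(y)$, each block or prefix of a block loses at most $g+1$ in expectation. By linearity of expectation, all blocks can share one seed of $\tO(d)$ bits. This is a $(1,(g+1)/d,g+1)$-steering scheme, and Lemma~\ref{lem:wrapper} applies.
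\end{proof}

For fixed $d$, we send $k_0$ mostly in rounds where ordinary rounding would have failed anyway.

\begin{proof}[Proof of Theorem~\ref{thm:lookahead}(a)]
Fix a large power of two $K$. By the second part of Lemma~\ref{lem:wrapper}, we may assume that $K/M_H$ is below any desired constant. Each round is either \emph{free} or part of a trellis block of length $d$. Every free round and every block uses fresh randomness, so the seed has $\tO(M_H\sqrt T)$ bits.

In a free round $t$, the seed gives independent replies $\pi(a)\sim y(\cdot\mid a)$ and an independent uniform list of $K$ distinct \emph{escape actions}. The assistant replies according to $\pi$. If the human plays the $k$-th escape action, the next $d$ rounds form a block with $k_0=k$.

The human uses the contention resolution rule of~\cite{lee}. Let $p_a=\sum_bx_t(a,b)$. Independently for each $a$, draw $u_a$ uniformly from $[0,1]$ and mark $a$ with probability $e^{-p_au_a}x_t(a,\pi(a))/y(\pi(a)\mid a)$. Select the marked action with the least $u_a$. An action $a'$ is marked with $u_{a'}<u$ with probability $1-e^{-p_{a'}u}$. Hence $a$ is selected with reply $b$ with probability
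\[
x_t(a,b)\int_0^1e^{-p_au}e^{-(1-p_a)u}\,du=(1-1/e)\,x_t(a,b).
\]
The human plays the selected action if there is one and it is not an escape action. Otherwise the human plans the next $d$ rounds by Lemma~\ref{lem:trellis} and plays the escape action for $k_0$.

An escape has probability $p=1-(1-1/e)(1-K/M_H)$, whatever the preferences and the past. A free round earns at least $(1-p)F_t(y)$ in expectation. The position in the cycle is a Markov chain whose stationary law puts mass $1/(1+pd)$ on the free state and $p/(1+pd)$ on each block position. Let the seed start this chain in stationarity, and give up an initial partial block, so that $\kappa=d$. Every round $t>d$ then earns in expectation at least
\[
\frac{1-p+pd\,e^{-(d+1)/\sqrt K}}{1+pd}\,F_t(y).
\]
As $K\to\infty$ and $K/M_H\to0$, this factor tends to $1-1/(d+e)$. Apply Lemma~\ref{lem:wrapper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:talk}]
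Fix large integers $g$ and $J$. By Lemma~\ref{lem:wrapper}, we may assume that $n=\lfloor\log M_H\rfloor\ge gJ$. Let $\bar y=M_H^{-1}\sum_ay(\cdot\mid a)$ and $\bar x_t=\sum_ax_t(a,\cdot)\le M_H\bar y$. A reply drawn from $\bar x_t$ earns $F_t(y)$, whatever the human plays.

The seed lists $2^{n+g}\ge2^{g-1}M_H$ independent samples from $\bar y$. For round $t$, the human accepts each entry $b$ with probability $\bar x_t(b)/(M_H\bar y(b))$ and takes the first accepted index. Each entry is accepted with overall probability $1/M_H$. So an index is found with probability at least $1-\exp(-2^{g-1})$, and its entry then has law $\bar x_t$.

An index has $n+g$ bits and an action carries $n$. Use blocks of rounds numbered $0,\dots,J$, and give up round $0$. In round $j$ the human sends the last $jg$ bits of the current index and, if $j<J$, the first $n-jg$ bits of the next one. This needs lookahead $1$, and each index is complete when it is needed. Start at a uniformly random position in the block, giving up an initial partial block. This is a steering scheme with $\alpha=(1-\exp(-2^{g-1}))J/(J+1)$, $\beta=0$ and $\kappa=J$. Apply Lemma~\ref{lem:wrapper}.
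\end{proof}

\section{Discussion}

In a single task, the assistant must commit to one reply for each thing the human might do, and choosing these replies is a covering problem. When tasks overlap, the human can select among the assistant's replies, using information carried by actions in other tasks. The only remaining constraint is that the information balances on average, and this constraint is convex.

\paragraph{Limitations and Extensions.}
Our results require overlap or lookahead, and by~\cite{source} some such assumption is necessary. Theorem~\ref{thm:main} is polynomial in the size of the game tree. For tabular games with unbounded horizon we obtain only quasi-polynomial time. The guarantees concern average reward, and a small fraction of tasks is given up entirely. Both agents must follow a protocol that an unaided person could not execute. We have not optimized the exponents in Theorem~\ref{thm:main} or Corollary~\ref{cor:learning}, and we determine $1-\alpha_d$ only to leading order. Games in which the assistant also has private information are not covered.

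\appendix

\section{A Lower Bound for Bounded Lookahead}\label{app:lower}

We prove Theorem~\ref{thm:lookahead}(b). Fix a large constant $k$, and take a Label Cover instance with soundness $\delta=k^{-3}$ (Theorem~\ref{thm:lc}).

The human's actions are the pairs $(u,i)\in\mathcal U\times[k]$. The assistant's actions are the labels in $\Sigma_{\mathcal U}$. A \emph{puzzle} is a preference $(w,u_1,\dots,u_k,g)$, where the $u_i$ are neighbors of $w\in\mathcal W$ and $g:\Sigma_{\mathcal W}\to[k]$. Under this preference, actions $(u,i)$ and $b$ earn $1$ if $u=u_i$ and $g(\varphi_{uw}(b))=i$, and earn $0$ otherwise. A random puzzle draws $w$ in proportion to its degree, and then draws the $u_i$ and $g$ uniformly and independently. One further preference, the \emph{filler}, pays $1$ if the human plays a fixed action $a_0$, and $0$ otherwise. The game has polynomial size.

If the instance is satisfiable, let the assistant answer $(u,i)$ with the label of $u$. The human wins every puzzle by taking $i=g(\text{label of }w)$. The benchmark is then $T$ on every sequence.

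Suppose now that the instance has value at most $\delta$. A \emph{reply rule} maps each nonempty sequence of human actions to a reply to the last of them. Let $\nu_j$ be the maximum, over reply rules, of the probability that some sequence of human actions wins $j$ independent random puzzles in a row. Put $\nu_0=1$.

\begin{lemma}
For $j\ge1$, $\nu_j\le1-(1-1/k)^{k\nu_{j-1}}+k^2\delta$.
\end{lemma}
\begin{proof}
Fix a rule, and let $\lambda_i(u)$ be its first reply to $(u,i)$. Let $\mathcal C_{u,i}$ be the set of sequences of $j-1$ puzzles that can be won after that first action. It has probability at most $\nu_{j-1}$.

For $i\ne i'$, the projections $\varphi_{u_iw}(\lambda_i(u_i))$ and $\varphi_{u_{i'}w}(\lambda_{i'}(u_{i'}))$ agree with probability at most $\delta$. Indeed, this probability is the expected value of the labeling that uses $\lambda_i$ on $\mathcal U$ and labels each $w$ by projecting $\lambda_{i'}$ from a random neighbor. So all $k$ projections are distinct except with probability $k^2\delta$.

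Condition on $(w,u_1,\dots,u_k)$ with distinct projections. Over the choice of $g$, the actions $(u_i,i)$ win independently with probability $1/k$ each, and no other action wins. Let $X$ count the sets $\mathcal C_{u_i,i}$ that contain the remaining puzzles. It is independent of $g$, and $\E X\le k\nu_{j-1}$. The probability of winning throughout is $\E[1-(1-1/k)^X]$. Apply Jensen's inequality.
\end{proof}

As $k\to\infty$, the bound tends uniformly to $1-e^{-\nu_{j-1}}$. Since $1-e^{-\nu}\le2\nu/(2+\nu)$ on $[0,1]$, induction gives $\nu_j\le2/(j+2)+o_k(1)$ for fixed $j$.

Let the adversary repeat periods of $d$ fillers followed by $j$ independent random puzzles. Fix the agents' randomness and all earlier periods. The human sees no puzzle of the current period before that period starts, so these puzzles are independent of all earlier play. If no reward is lost in the period, the human plays $a_0$ on every filler and the assistant sees only rewards equal to $1$. Along such plays, the assistant follows one fixed reply rule on the puzzles. Each period therefore loses at least $1-\nu_j$ in expectation.

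Take $j=\max\{1,\lceil\sqrt{2d}\rceil\}$. The expected loss per round is at least
\[
\frac{j}{(j+2)(d+j)}-o_k(1)=\frac1{d+j+2+2d/j}-o_k(1)\ge\frac1{d+3\sqrt d+3}-o_k(1).
\]
Suppose that some $\alpha>1-1/(d+3\sqrt d+3)$ were efficiently attainable. For a large constant $k$ and a polynomially large $T$, the expected average rewards in the two cases would be separated by a constant. Repeated simulation would distinguish them. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{RP}=\mathsf{NP}$. \qed

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

\paragraph{Polarization with absolute constants.}
Our source depends on the game, so we need a rate of polarization that is uniform over sources. We derive one from Theorem~\ref{thm:polar}. Let $m=2^t$, and let $Z_0,\dots,Z_t$ be the parameters along a uniformly random sequence of the operations $\pm$. Put $\phi=Z(1-Z^2)$. The two operations multiply $\phi$ by at most
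\[
\lambda^+=Z(1+Z^2)\qquad\text{and}\qquad\lambda^-=(2-Z)(1-Z^2).
\]
We have $\lambda^++\lambda^-=2-2Z^2(1-Z)\le2$. Equality holds only at $Z\in\{0,1\}$, where $\lambda^+\ne\lambda^-$. By strict concavity and compactness, $(\sqrt{\lambda^+}+\sqrt{\lambda^-})/2\le\Lambda$ for an absolute constant $\Lambda<1$. Thus $\E\sqrt{\phi_s}\le\Lambda^s$. By Markov's inequality and a union bound, $\sqrt{\phi_s}\le\Lambda^{t/4}$ for all $s\ge t/2$, except with probability $O(\Lambda^{t/4})$.

Also $\lambda^+\lambda^-\le4\phi$, so the smaller factor is at most $2\sqrt\phi$, while the larger is at most $2$. Except with probability $e^{-\Omega(t)}$, at least $t/8$ of the steps from time $t/2$ onward take the smaller factor. On both events, $\phi_t\le2^t\Lambda^{t^2/32}\le m^{-4}$ once $t$ exceeds an absolute constant. Then $Z_t$ or $1-Z_t^2$ is at most $2m^{-4}$. By the entropy bounds in Theorem~\ref{thm:polar}, only an $O(m^{-\mu_0})$ fraction of the transformed bits have conditional entropy in $(m^{-3},1-m^{-3})$. Both $\mu_0>0$ and the implied constant are absolute.

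\paragraph{The code.}
For each of the $k$ coordinates of $V$, apply the polar transform to its $m$ copies. List the resulting bits $B_1,\dots,B_{km}$ coordinate by coordinate, and let $\eta_j=H(B_j\mid B_{<j},h^m)$. The transform is invertible, so $\sum_j\eta_j=mH(V\mid h)$. The preceding bound applies to each coordinate, with $h$ and the earlier coordinates as side information.

The conditional law of $B_j$ is computable in polynomial time. We can therefore estimate every $\eta_j$ to within $m^{-3}$ by sampling, with total failure probability at most $\gamma$. Let $\mathcal F$ contain the indices whose estimate is at least $1-2m^{-3}$. It contains all $j$ with $\eta_j\ge1-m^{-3}$, so
\[
|\mathcal F|\ge mH(V\mid h)-O(km^{1-\mu_0})-km^{-2}.
\]
Let $\Ext$ output $(B_j)_{j\in\mathcal F}$. The sampler $\Emb$ generates the $B_j$ in order. It copies those in $\mathcal F$ from $\omega$ and draws the others from their true conditional laws, choosing arbitrarily when a conditional is undefined. It then inverts the transform. Property~2 is immediate.

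For uniform $\omega$, the relative entropy of the true law with respect to the sampled law is $\sum_{j\in\mathcal F}(1-\eta_j)\le3k/m^2$. Pinsker's inequality gives property~3, and the bound on $|\mathcal F|$ gives property~1, when $c_0$ is large enough. \qed

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Both agents play uniformly for $n$ sessions. The human forms the empirical chance probabilities $\hat c$, which define a game $\hat G$. For a chance node $\sigma$, let $c(\sigma)$ be the product of the chance probabilities leading to it, and put
\[
\Delta=\sum_\sigma c(\sigma)\,\|\hat c(\cdot\mid\sigma)-c(\cdot\mid\sigma)\|_1.
\]
Uniform play reaches $\sigma$ with probability $p_\sigma\ge c(\sigma)/|G|$, and the expected $\ell_1$ error there is $O(\sqrt{|G|/(np_\sigma)})$. Hence $\E\Delta=O(|G|^2/\sqrt n)$.

Under any strategies, a session of $G$ reaches $\sigma$ with probability at most $c(\sigma)$. By coupling the chance moves, the laws of $w$ sessions in $G$ and in $\hat G$ differ by at most $w\Delta$ in total variation. Take $w$ from Theorem~\ref{thm:main}(b). Running the strategies for $G$ in $\hat G$ and applying part~(a) gives $C(\hat G)\ge C(G)-\eps-w\Delta$. The strategies computed for $\hat G$ therefore earn at least $C(G)-2\eps-2w\Delta$ per session in $G$.

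Take $n=\lceil(w|G|^2/\eps)^2\rceil$. The human computes these strategies and spells out the assistant's, including the pads, in a message of fixed polynomial length. The agents then use them in successive batches of $w$ sessions. Reusing the pads does not change the expected reward of a batch. The total shortfall is at most $(|G|/\eps)^{c_1}+O(\eps T)$ for an absolute constant $c_1$. Set $\eps=T^{-1/(c_1+1)}/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tabular}]
If $L<\lceil\log N\rceil/\eps$, the game tree has size $n^{O(\log(2N)/\eps)}$ and Theorem~\ref{thm:main} applies. Otherwise open $\lfloor1/\eps\rfloor$ sessions. Their preferences take at most $L$ bits, which the human spells out in one further session. The agents then play each open session by an optimal deterministic policy of the fully observed MDP. Each earns $\max_x\val(x)\ge C(G)$ in expectation, and the extra session is at most an $\eps$ fraction of the total.
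\end{proof}

\subsection{Proof of Lemma~\ref{lem:wrapper}}\label{app:wrapper}

\paragraph{A stable learner.}
The human runs the shrinking dartboard algorithm~\cite{geulen} in its continuous form~\cite{anava}. Let $\eta=T^{-1/2}$, and let $\psi_t$ be the density on $Y$ proportional to $\exp(\eta\sum_{s<t}F_s)$. Draw $y_1\sim\psi_1$. Keep $y_{t+1}=y_t$ with probability $\exp(-\eta(1-F_t(y_t)))$, and otherwise draw $y_{t+1}\sim\psi_{t+1}$. By induction $y_t\sim\psi_t$, and the expected number of redraws is at most $\sqrt T$.

For any $y^*\in Y$, the set $(1-1/T)y^*+Y/T$ has relative volume at least $T^{-M_HM_A}$. On it, concavity gives $F_t\ge(1-1/T)F_t(y^*)$. Together with Hoeffding's lemma, this yields
\[
\eta\Big(\sum_tF_t(y^*)-1\Big)-M_HM_A\ln T
\le\ln\E_{y\sim\psi_1}e^{\eta\sum_tF_t(y)}
\le\eta\sum_t\E F_t(y_t)+\frac{\eta^2T}8.
\]
So the learner's regret is $\tO(M_HM_A\sqrt T)$.

Round $y_t$ deterministically to $\hat y_t\in Y_Q$, changing each entry by at most $1/Q$. Truncating $x_t$ at $\hat y_t$ and restoring its total mass shows that $F_t$ falls by at most $M_HM_A/Q\le1/T$. The densities $\psi_t$ are log-concave, so they can be sampled to inverse-polynomial total variation error in polynomial time~\cite{lovasz}. We perform all real-valued sampling accurately enough that the total effect on regret is $O(1)$.

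\paragraph{Announcements.}
The human first draws and spells out the seed and a uniform \emph{marker} of $\lceil2\log T\rceil$ bits. Whenever no announcement is in progress and $\hat y_t$ is not the last kernel announced, the human spells out the marker and then $\hat y_t$. Each announcement takes $\tO(M_HM_A)$ rounds, and their number is at most one more than the number of redraws.

Cut the remaining rounds into segments, at each announcement and after every $\lceil\sqrt T\rceil$ rounds. In each segment the agents restart the steering scheme with the announced kernel. There are $O(\sqrt T)$ segments in expectation. Their endpoints and kernels are independent of the seed, so the steering guarantee applies to each.

Between announcements, the assistant scans for the marker. In the execution without false alarms, the actions within segments are independent of the marker. A first false alarm needs a window made of at least one such action followed by a possibly empty prefix of the marker. Given those actions, at most one value of the marker equals that window. A union bound makes the probability of a false alarm at most $1/T$. Adding the losses gives the stated regret.

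If $M_H$ is constant, run the same learner on the $M_A^{M_H}$ deterministic policies. Its regret is $O(M_H\log(2M_A)\sqrt T)$. The assistant follows the announced policy and the human best responds, which earns exactly $F_t(y_t)$ outside announcements. \qed

\section{Results from Previous Work}

For a bit $X$ with finite side information $S$, let $Z(X\mid S)=2\sum_s\sqrt{\Pr[X=0,S=s]\Pr[X=1,S=s]}$. From two independent copies, the operation $-$ forms the source $(X_1\oplus X_2\mid S_1,S_2)$, and the operation $+$ forms $(X_2\mid S_1,S_2,X_1\oplus X_2)$. Let $Z^-$ and $Z^+$ be their parameters.

\begin{theorem}[Polar transform \cite{arikan,korada}]\label{thm:polar}
For every such source,
\[
Z^2\le H(X\mid S)\le\log(1+Z),\qquad Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2.
\]
For $m=2^t$ independent copies, there is an explicit invertible linear map $X^m\mapsto B^m$ such that the sources $(B_j\mid B_{<j},S^m)$ are those produced by the $2^t$ sequences of $t$ operations. Their conditional probabilities are computable in polynomial time.
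\end{theorem}

The lower bound on $Z^-$ is stated in~\cite{korada} for channels. It applies to sources through the channel $u\mapsto(u\oplus X,S)$, which has the same parameters.

\begin{theorem}[Label Cover; the PCP theorem and \cite{raz}]\label{thm:lc}
For every $\delta>0$ there are finite alphabets $\Sigma_{\mathcal U},\Sigma_{\mathcal W}$ for which the following is NP-hard. The input is a bipartite graph on $\mathcal U\cup\mathcal W$ with a map $\varphi_{uw}:\Sigma_{\mathcal U}\to\Sigma_{\mathcal W}$ on each edge. A labeling satisfies an edge if $\varphi_{uw}$ sends the label of $u$ to the label of $w$. The task is to distinguish instances in which some labeling satisfies every edge from those in which every labeling satisfies at most a $\delta$ fraction.
\end{theorem}

\end{document}
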